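# HIDDEN LINEARITY AND BREGMAN MONOTONICITY OF MEMORYLESS ALGORITHMS FOR TWO-SIDED NONLINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that process nonlinear inequalities one at a time by a continuous memoryless update which reduces small violations. The inequalities come from a family of $C^1$ functions without critical points on a connected open subset of $\mathbb R^N$, $N\ge3$. The family is closed under negation and addition of constants, separates points, and supplies every normal direction at each point in a continuous manner. It is shown that some such algorithm avoids cycles on all strictly feasible systems if and only if a single change of variables makes all the inequalities affine. Otherwise every such algorithm has a cycle of length two or three. Furthermore, an algorithm converges within the domain for all sequences of constraints with an open set of common solutions if and only if, in the new variables, it is Bregman monotone for a Legendre function on that domain whose conjugate has open domain. In particular, the domain must become convex. Both results fail in the plane.

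**Key words.** Bregman distance, Bregman monotone, feasibility problem, hidden convexity, Legendre function, nonlinear inequalities, row-action method, $\varphi$-divergence

**AMS subject classifications.** 90C25, 90C30, 65K10, 51H10

## 1. Introduction.

Let $f$ be a Legendre function on $\mathbb R^N$, with Bregman distance

$$D(z,x)=f(z)-f(x)-\langle z-x,\nabla f(x)\rangle. \tag{1.1}$$

A sequence $(x_n)_{n\in\mathbb N}$ in $\operatorname{int}\operatorname{dom}f$ is *Bregman monotone* with respect to a nonempty set $S\subset\operatorname{dom}f$ if

$$(\forall z\in S)(\forall n\in\mathbb N)\quad D(z,x_{n+1})\le D(z,x_n). \tag{1.2}$$

This inequality underlies Bregman's method of successive projections [5]. The role of Legendre functions was brought out in [3], and Bauschke, Borwein, and Combettes [4] made (1.2) the common basis of projection, subgradient, resolvent, and block-iterative methods. Their main algorithm replaces the current point by its Bregman projection onto a half-space containing the solutions.

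This theory takes three things as given: an affine structure in which the half-spaces are flat, a convex domain, and a Legendre function. One may ask whether a theory of the same scope could be built from other material, with curved hypersurfaces in place of hyperplanes and with updates that come from no distance at all. The following definitions make the question precise. Throughout, $M$ is a nonempty connected open subset of $\mathbb R^N$, $\mathbb S$ is the unit sphere, and $C^1(M)$ carries the topology of locally uniform convergence of functions and gradients.

**Definition 1.1.** A set $\mathcal G\subset C^1(M)$ is a *constraint family* if the following hold:

- (G1) If $h\in\mathcal G$ and $\beta\in\mathbb R$, then $-h\in\mathcal G$ and $h+\beta\in\mathcal G$.
- (G2) No member of $\mathcal G$ has a critical point, and $\mathcal G$ separates the points of $M$.
- (G3) For every $x\in M$ there is a continuous map $\mathbb S\to\mathcal G\colon a\mapsto h_a$, called a *section at $x$*, such that $h_a(x)=0$ and $\nabla h_a(x)$ is a positive multiple of $a$.

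The function $h$ stands for the constraint $h\ge0$. Thus (G1) says that each measured quantity may be bounded from either side, at any level. We write $\mathcal G_+$ for the set of those $h\in\mathcal G$ that are positive somewhere.

**Definition 1.2.** A *rule* is a continuous map $T\colon M\times\mathcal G_+\to M$ such that

- (R1) $T(x,h)=x$ if and only if $h(x)\ge0$;
- (R2) every pair $(\bar x,\bar h)$ with $\bar h(\bar x)=0$ has a neighborhood in which $h(x)<0$ implies $h(T(x,h))>h(x)$.

Its *orbits* are the sequences generated by

$$x_0\in M\quad\text{and}\quad(\forall n\in\mathbb N)\ \ x_{n+1}=T(x_n,h_n),\ \text{ where } h_n\in\mathcal G_+. \tag{1.3}$$

**Definition 1.3.** A *cycle of length $m\ge2$* consists of steps $x_{n+1}=T(x_n,h_n)\ne x_n$, $0\le n<m$, such that $x_m=x_0$ and $h_0,\dots,h_{m-1}$ are positive at a common point. A rule is *acyclic* if it has no cycle. It is *convergent* if (1.3) converges to a point of $M$ whenever all the $h_n$ are nonnegative on a common nonempty open set.

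A convergent rule is acyclic. By (R1) and continuity, the limit of an orbit satisfies every constraint that is used infinitely often.

**Definition 1.4.** A *linearization* of $\mathcal G$ is a homeomorphism $\Psi$ from $M$ onto an open subset of $\mathbb R^N$ such that every $h\in\mathcal G$ has, at each point of $M$, the sign of $\ell\circ\Psi$ for some affine function $\ell$ depending only on $h$.

We prove two results for constraint families in dimension $N\ge3$.

- An acyclic rule exists if and only if $\mathcal G$ has a linearization. If it has none, every rule has a cycle of length two or three (Theorem 3.3).
- A rule is convergent if and only if, after a linearization, it satisfies (1.2) for a Legendre function $f$ such that $\operatorname{int}\operatorname{dom}f=\Psi(M)$ and $\operatorname{dom}f^*$ is open (Theorem 5.4).

In this setting, therefore, all three ingredients of the Bregman framework are consequences of convergence. No differentiability of the rule is assumed.

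The closest earlier result known to us is due to Csiszár [6]. He obtained separable Bregman projections onto affine sets from axioms of regularity, locality, and transitivity. There the constraints are affine by hypothesis, and the axioms do not concern convergence. The papers [15, 16] examine the conditions placed on $f$ once (1.1) has been adopted. Changes of variables that turn gradient flows into mirror flows are studied in [1, 13]. Sufficient conditions for the convergence of Bregman row-action methods on nonlinear systems are given in [8].

Several ideas in the proofs come from other fields. Condition (3.1) is a sign version of Hanson's invexity [9]. The coordinates of section 3.2 are inspired by reconstruction from two views [10] and by embedding theorems for locally projective geometries [12]. Recovering a potential from an accessibility relation is Carathéodory's approach to entropy, as developed in [14]. Lemma 4.4 is related to the representation of families of orders in [7].

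**Guide to the paper.** Section 2 shows that a rule can move any point to any sufficiently close point. Section 3 constructs the linearization. In section 4 we prove that an acyclic rule determines a convex function near each point. Section 5 uses convergence to assemble these functions into a Legendre function. Section 6 contains applications and the planar counterexample.

## 2. Notation, assumptions, and basic facts.

**2.1. Standing assumptions.** Except in Example 6.4, $N\ge3$. Moreover, $\mathcal G$ is a constraint family on $M$ and $T$ denotes a rule.

**2.2. Basic notation and facts.** The closed ball of center $x$ and radius $\rho$ is $B(x;\rho)$, the standard unit vectors are $e_1,\dots,e_N$, and $\hat v=v/\|v\|$. The *normal* of $h$ at $x$ is $\nabla h(x)/\|\nabla h(x)\|$.

We write $u\sim v$ if the functions $u$ and $v$ have the same sign ($+$, $0$, or $-$) at every point. Suppose that $u$ and $v$ are continuous and that each takes both signs near each of its zeros, as members of $\mathcal G$ do. Then

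$$uv\ge0\ \text{ on a dense set}\quad\Rightarrow\quad u\sim v. \tag{2.1}$$

A proper lower semicontinuous convex function $f$ is *Legendre* if it is essentially smooth and essentially strictly convex. This holds if and only if $f^*$ is Legendre. In that case $\nabla f$ is a homeomorphism from $\operatorname{int}\operatorname{dom}f$ onto $\operatorname{int}\operatorname{dom}f^*$ with inverse $\nabla f^*$ [17, Thm. 26.5].

We use the Brouwer degree, invariance of domain, and the following local form of the fundamental theorem of projective geometry.

**Fact 2.1** (see [18]). *Let $E$ and $F$ be Euclidean spaces of the same dimension, at least three. Let $\chi$ be a continuous injection from a nonempty connected open subset of the unit sphere of $E$ to the unit sphere of $F$. If $\chi$ maps linearly dependent triples to linearly dependent triples, then $\chi(u)=Au/\|Au\|$ for a linear isomorphism $A$, which is unique up to a positive factor.*

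The statement in [18] concerns projective spaces. One applies it to small caps and uses connectedness.

**2.3. Short steps.** Given a section $(h_a)_{a\in\mathbb S}$ at $x$, set

$$T_x(p,ta)=T\big(p,\,h_a-h_a(p)-t\big),\qquad a\in\mathbb S,\ t\ge0. \tag{2.2}$$

By (R1) and the compactness of $\mathbb S$, the map $T_x$ is well defined and continuous near $(x,0)$. Moreover, $T_x(p,v)=p$ if and only if $v=0$.

**Lemma 2.2.** *For every sufficiently small $\varepsilon>0$ and all $p,q$ in some neighborhood of $x$, the equation $q=T_x(p,v)$ has a solution with $\|v\|\le\varepsilon$.*

*Proof.* There is $s_0>0$ such that $h_a(x-sa)\le0$ for all $a\in\mathbb S$ and $s\in[0,s_0]$. By (R2) and compactness, for small $\varepsilon$ and every $a$, the point $y=T_x(x,\varepsilon a)$ satisfies $\|y-x\|\le s_0$ and $h_a(y)>0$. Thus $y-x$ is not a nonpositive multiple of $a$. The linear homotopy to the identity shows that $T_x(x,\cdot)-x$ has degree one on $B(0;\varepsilon)$. The same is then true of $T_x(p,\cdot)-q$ for $p,q$ near $x$. ∎

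**Definition 2.3.** A *shrinking pair at $x$* is a sequence $(x_n,y_n)\to(x,x)$ with $x_n\ne y_n$. It is *driven by* $h\in\mathcal G$ if $h(x)=0$ and, for large $n$, $y_n=T(x_n,h_n)$ with $h_n\to h$. The normal of $h$ at $x$ is then called a *direction* of the pair.

**Lemma 2.4.** *Suppose that $T$ has no cycle of length two, and let $(h_a)$ be a section at $x$.*

(i) *Every shrinking pair at $x$ has a subsequence which has a direction.*

(ii) *If $(x_n,y_n)$ has direction $a$, then it is driven by $h_a$, and $(y_n,x_n)$ is driven by $h_{-a}$. Moreover, $\hat v_n\to a$ whenever $y_n=T_x(x_n,v_n)$ and $v_n\to0$. In particular, the direction is unique.*

(iii) *If $h\in\mathcal G$ vanishes at $x$ and has normal $a$ there, then $h\sim h_a\sim-h_{-a}$.*

*Proof.* (i) By Lemma 2.2, for large $n$ we can write $y_n=T_x(x_n,v_n)$ and $x_n=T_x(y_n,w_n)$ with $v_n\to0$ and $w_n\to0$. Along a subsequence on which $\hat v_n\to b$, the pair is driven by $h_b$.

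(ii) If $h$ drives a pair and $k$ drives the reversed pair, then

$$\{h>0\}\cap\{k>0\}=\varnothing, \tag{2.3}$$

since otherwise there would be cycles of length two. Hence $h$ and $k$ have opposite normals at $x$. It follows that every cluster point of $(\hat w_n)$ equals $-a$, so $h_{-a}$ drives $(y_n,x_n)$. Applying this argument to the reversed pair gives $\hat v_n\to a$.

(iii) The function $h$ drives $(x,T(x,h-1/n))$. By (ii) and (2.3), $h$ and $h_{-a}$ are nowhere both positive. Apply this to $-h$ and the section $b\mapsto-h_{-b}$ to see that they are nowhere both negative. By (2.1), $h\sim-h_{-a}$. This holds in particular for $h=h_a$. ∎

## 3. Hidden linearity.

**3.1. Cycles of length three.** We first show that the side of a level set through $x$ on which a given point lies depends linearly on the normal at $x$.

**Proposition 3.1.** *Suppose that $T$ has no cycle of length two or three. Then, for all distinct $x,z\in M$, there is $\eta(x,z)\in\mathbb S$ such that*

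$$(\forall h\in\mathcal G)\quad\operatorname{sgn}\big(h(z)-h(x)\big)=\operatorname{sgn}\langle\eta(x,z),\nabla h(x)\rangle. \tag{3.1}$$

*Proof.* Fix a section at $x$. Let $a,b\in\mathbb S$ be linearly independent and let $c\in\mathbb S$ be a combination of them with positive coefficients. We claim that

$$h_c\ge0\quad\text{on}\quad\{h_a>0\}\cap\{h_b>0\}. \tag{3.2}$$

Choose $u$ with $\langle u,a\rangle<0=\langle u,c\rangle<\langle u,b\rangle$. For $r>0$ and $\lambda\in[0,1]$, put

$$p=T_x\big(x,-(1-\lambda)ra\big),\qquad q=T_x(x,\lambda rb).$$

For small $r$ these points are distinct for every $\lambda$, because no shrinking pair has both directions $-a$ and $b$. Let $\varepsilon_n\downarrow0$. Choose $r=r_n\le\varepsilon_n$ so small that, for every $\lambda$, the equation $q=T_x(p,v)$ has a solution with $\|v\|\le\varepsilon_n$.

The values of $\lambda$ for which some such solution satisfies $\langle u,v\rangle\le0$ form a closed set. So do those for which some such solution satisfies $\langle u,v\rangle\ge0$. These two sets cover $[0,1]$. By Lemma 2.4(ii), for large $n$ the first contains $0$ and the second contains $1$. Hence they share a point $\lambda_n$.

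Along a subsequence, the corresponding pair $(p_n,q_n)$ has a direction $c'$, and $\langle u,c'\rangle=0$ by Lemma 2.4(ii). In particular, $0<\lambda_n<1$ eventually. The pairs $(p_n,x)$, $(x,q_n)$, and $(q_n,p_n)$ are driven by $h_a$, $h_b$, and $h_{-c'}$. As there is no cycle of length three, these functions are nowhere all positive. Consequently, no vector has a positive scalar product with each of $a$, $b$, and $-c'$. By Gordan's theorem, $c'$ is a nonnegative combination of $a$ and $b$, whence $c'=c$. Since $h_{-c}\sim-h_c$, (3.2) follows.

Now consider the closed cone $C=\{ta\mid t\ge0,\ a\in\mathbb S,\ h_a(z)\ge0\}$. Let $a,b\in C\cap\mathbb S$ be independent. If $h_a$ and $h_b$ both vanish at $z$, their normals at $z$ are not opposite. Otherwise Lemma 2.4(iii), applied at $z$, would give $h_b\sim-h_a$ and hence $b=-a$. In all cases, therefore, $z$ lies in the closure of $\{h_a>0\}\cap\{h_b>0\}$. By (3.2), $C$ is convex.

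Lemma 2.4(iii) gives $C\cup(-C)=\mathbb R^N$. It also gives $C\ne\mathbb R^N$, since $\mathcal G$ separates $x$ from $z$. Thus $C$ is a closed half-space. By Lemma 2.4(iii) once more, its inner unit normal satisfies (3.1). ∎

**3.2. Construction of the coordinates.** The next result does not involve a rule.

**Proposition 3.2.** *If unit vectors satisfying* (3.1) *exist for all distinct $x,z\in M$, then $\mathcal G$ has a linearization.*

*Proof.* By (G3), $\eta(x,z)$ is unique and depends continuously on $z\ne x$. Set $\eta(x,x)=0$.

*Step* 1: *Flats.* For $A\subset M$, let $\operatorname{fl}A$ be the set of common zeros of all $h\in\mathcal G$ that vanish on $A$. By (3.1) and (G3),

$$z\in\operatorname{fl}(A\cup\{x\})\quad\Leftrightarrow\quad\eta(x,z)\in\operatorname{span}\eta(x,A). \tag{3.3}$$

The empty set and the singletons are flats, and $\operatorname{fl}$ inherits the exchange property from linear spans. It is therefore the closure operator of a matroid, with rank function given by

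$$\operatorname{rk}(A\cup\{x\})=1+\dim\operatorname{span}\eta(x,A). \tag{3.4}$$

Flats of rank at most $N$ lie in level sets and are nowhere dense. Call the flats of rank two *lines*. If $z$ lies on a line $L$, then $L$ is the common zero set of $N-1$ members of $\mathcal G$ with independent gradients at $z$. Thus lines are closed one-dimensional $C^1$ submanifolds of $M$. Since $N\ge3$, removing two lines leaves $M$ connected.

*Step* 2: *Comparison of two base points.* Fix $p\ne q$ and a section $(h_a)$ at $p$, and put $E=\eta(p,q)^\perp$. For $a\in E\cap\mathbb S$, the function $h_a$ vanishes at $q$. Let $\tau(a)$ be its normal there. By (3.1),

$$(\forall z\in M)\quad\operatorname{sgn}\langle a,\eta(p,z)\rangle=\operatorname{sgn}\langle\tau(a),\eta(q,z)\rangle. \tag{3.5}$$

We claim that there is an injective linear map $B\colon E\to\mathbb R^N$ such that $\tau(a)=Ba/\|Ba\|$.

Fix $a_0\in E\cap\mathbb S$ and a zero $z_0\notin\{p,q\}$ of $h_{a_0}$. By (3.1) and (G3), some $k\in\mathcal G$ vanishes at $z_0$ but at neither $p$ nor $q$. Let $Y$ be a connected open neighborhood of $z_0$ in the hypersurface $\{k=0\}$. For $A\subset Y$, neither $p$ nor $q$ lies in $\operatorname{fl}A$, so (3.4) gives

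$$\dim\operatorname{span}\eta(p,A)=\operatorname{rk}A=\dim\operatorname{span}\eta(q,A).$$

Hence $\eta(p,\cdot)$ and $\eta(q,\cdot)$ are injective on $Y$ and map it homeomorphically onto open subsets of $\mathbb S$. Fact 2.1 provides an invertible matrix $Q$ such that $\eta(q,z)$ is a positive multiple of $Q\eta(p,z)$ for all $z\in Y$.

For $a$ near $a_0$, the hyperplane $a^\perp$ meets the open set $\eta(p,Y)$. On that set, $\langle a,\cdot\rangle$ and $\langle Q^{\top}\tau(a),\cdot\rangle$ have the same sign by (3.5). Thus $\tau(a)$ is a positive multiple of $(Q^{\top})^{-1}a$, which proves the claim near $a_0$. Since $\dim E\ge2$, the local linear maps are unique up to positive factors and $E\cap\mathbb S$ is connected. The claim follows.

*Step* 3: *Coordinates off a line.* Let $L=\operatorname{fl}\{p,q\}$. The space

$$F=\{(u,u')\in\mathbb R^N\times\mathbb R^N\mid(\forall a\in E)\ \langle a,u\rangle=\langle Ba,u'\rangle\}$$

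has dimension $N+1$. For $z\notin L$, the forms $\langle\cdot,\eta(p,z)\rangle$ and $\langle B\,\cdot,\eta(q,z)\rangle$ on $E$ are nonzero and have the same sign, so they are positively proportional. Hence there is a unique unit vector $\Psi_{pq}(z)\in F$ whose two components are positive multiples of $\eta(p,z)$ and $\eta(q,z)$.

The map $\Psi_{pq}$ is continuous. If $\Psi_{pq}(z')=\pm\Psi_{pq}(z)$, then $z'\in\operatorname{fl}\{p,z\}\cap\operatorname{fl}\{q,z\}=\{z\}$. So $\Psi_{pq}$ is an open embedding of $M\smallsetminus L$ into the unit sphere of $F$.

If $\operatorname{rk}\{p,q,z_1,z_2\}=4$ and $z_3\notin L$, then

$$\Psi_{pq}(z_3)\in\operatorname{span}\{\Psi_{pq}(z_1),\Psi_{pq}(z_2)\}\quad\Leftrightarrow\quad z_3\in\operatorname{fl}\{z_1,z_2\}. \tag{3.6}$$

Indeed, the left side implies $z_3\in\operatorname{fl}\{p,z_1,z_2\}\cap\operatorname{fl}\{q,z_1,z_2\}=\operatorname{fl}\{z_1,z_2\}$. Conversely, write $\Psi_{pq}(z_i)=(u_i,u_i')$. The right side makes $u_3$ a combination of $u_1,u_2$, and $u_3'$ a combination of $u_1',u_2'$. The coefficients agree, by the definition of $F$, because $u_1$ and $u_2$ induce independent forms on $E$.

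*Step* 4: *Gluing.* Take a second pair $p'\ne q'$, spanning a line $L'$. The pairs $(z_1,z_2)$ that form a set of rank four both with $\{p,q\}$ and with $\{p',q'\}$ are dense in $M\times M$. By (3.6) and continuity, $\Psi_{p'q'}\circ\Psi_{pq}^{-1}$ preserves linear dependence of triples on the connected open set $\Psi_{pq}(M\smallsetminus(L\cup L'))$. By Fact 2.1 it is induced by a linear isomorphism.

After composition with suitable isomorphisms, all the maps $\Psi_{p'q'}$ thus agree with $\Psi_{pq}$ on dense sets, and hence with one another. Any two points of $M$ lie off a common line. The maps therefore combine into an open embedding $\Psi$ of $M$ into the unit sphere of $F$.

Let $h\in\mathcal G$ vanish at some point $p'$, and pick $q'\ne p'$. By (3.1), off $L'$ the function $h$ has the sign of a nonzero linear form applied to the first component of $\Psi_{p'q'}$. By (2.1), $h\sim\ell\circ\Psi$ on all of $M$ for some linear form $\ell$ of norm one.

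Finally, fix $h$ and let $\ell_\beta$ be the form associated with $h-\beta$ for $\beta\in h(M)$. A cluster point $\ell$ of $(\ell_\beta)$ as $\beta\downarrow\inf h$ is nonnegative on the open set $\Psi(M)$, and hence positive there. The map $\Psi/(\ell\circ\Psi)$ takes values in the $N$-dimensional affine space $\{\ell=1\}$ and is a linearization. (Functions without zeros have constant sign.) ∎

**3.3. Existence of acyclic rules.** Suppose that $\Psi$ is a linearization, and identify $M$ with $U=\Psi(M)$. For every $h\in\mathcal G$ that has a zero, there is a unique affine function $\ell_h\sim h$ whose gradient $a_h$ has norm one. By (2.1), $\ell_h$ depends continuously on $h$. Note that

$$h(y)>h(x)\quad\Leftrightarrow\quad\langle y-x,a_{h-h(x)}\rangle>0. \tag{3.7}$$

**Theorem 3.3.** *Let $\mathcal G$ be a constraint family on a connected open set $M\subset\mathbb R^N$, $N\ge3$. Then the following are equivalent:*

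(i) *There exists an acyclic rule.*

(ii) *There exists a rule with no cycle of length two or three.*

(iii) *Unit vectors satisfying* (3.1) *exist for all distinct $x,z\in M$.*

(iv) *$\mathcal G$ has a linearization.*

*Proof.* (i) ⇒ (ii) is clear, and (ii) ⇒ (iii) ⇒ (iv) are Propositions 3.1 and 3.2.

(iv) ⇒ (i): Work in $U=\Psi(M)$. Set $T(x,h)=x$ if $h(x)\ge0$, and otherwise

$$T(x,h)=x+\min\big\{|\ell_h(x)|,\tfrac12\operatorname{dist}(x,\mathbb R^N\smallsetminus U)\big\}\,a_h.$$

This map is continuous, satisfies (R1), and satisfies (R2) by (3.7). Each nontrivial step strictly reduces the Euclidean distance to every point of $\{h>0\}$, so there is no cycle. ∎

## 4. Potentials of acyclic rules.

**4.1. Accessibility.** In this section $T$ is acyclic. We fix a linearization and identify $M$ with $U=\Psi(M)$, while $\mathcal G$ keeps its topology.

For a section $(h_a)$ at $x$, the map $a\mapsto a_{h_a}$ is an odd continuous injection of $\mathbb S$ into itself, and hence a homeomorphism. We relabel sections and directions through it. Lemmas 2.2 and 2.4(i)–(ii) remain valid, and now

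$$h_a\sim\langle\cdot-x,a\rangle\quad\text{on }U. \tag{4.1}$$

We abbreviate $T_x(x,v)$ to $x\oplus v$.

Let $\mathcal R$ be the set of triples $(x,y,z)\in U^3$ such that $y$ is reached from $x$ by one or more nontrivial steps whose constraints are positive at $z$. Write $x\prec_zy$ if $(x,y,z)\in\operatorname{int}\mathcal R$. Each relation $\prec_z$ is transitive. It is irreflexive because $T$ is acyclic.

**Lemma 4.1.** *Let $(x_n,y_n)$ be a shrinking pair at $x$ with direction $a$, and let $z_n\to z\in U$. If $\langle z-x,a\rangle>0$, then $x_n\prec_{z_n}y_n$ for large $n$. If $\langle z-x,a\rangle<0$, then $y_n\prec_{z_n}x_n$ for large $n$.*

*Proof.* By Lemma 2.4(ii), it suffices to prove the first claim. Suppose that it fails along a subsequence, so that each $(x_n,y_n,z_n)$ is a limit of triples $(p,q,z')\notin\mathcal R$. By Lemma 2.2 we may write $q=T_x(p,v)$ for these triples, with $\|v\|\le\varepsilon_n$ and $\varepsilon_n\to0$. For fixed $n$, the vectors $v$ cluster at a solution $v_n\ne0$ of $y_n=T_x(x_n,v_n)$, and $\hat v_n\to a$ by Lemma 2.4(ii). We can therefore select triples $(p_n,q_n,z_n')\notin\mathcal R$ tending to $(x,x,z)$ such that $(p_n,q_n)$ is driven by $h_a$. Since $h_a(z)>0$, these triples eventually lie in $\mathcal R$, a contradiction. ∎

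In particular, given $x,z\in U$ and $b\in\mathbb S$, for all small $t>0$,

$$\langle z-x,b\rangle>0\ \Rightarrow\ x\prec_zx\oplus tb,\qquad\langle z-x,b\rangle<0\ \Rightarrow\ x\oplus tb\prec_zx. \tag{4.2}$$

**4.2. Comparison of nearby points.** Fix a point of $U$. After a translation and a dilation, it is the origin and $K=B(0;6)\subset U$. Call $a\in\mathbb S$ an *$\varepsilon$-normal* of $(x,y)$ if, for every $z\in K$,

$$\langle z,a\rangle\ge\varepsilon\ \Rightarrow\ x\prec_zy,\qquad\langle z,a\rangle\le-\varepsilon\ \Rightarrow\ y\prec_zx. \tag{4.3}$$

Let $\varepsilon>0$. By Lemmas 2.4(i) and 4.1 and the compactness of $K$, every pair of distinct points close enough to $0$ has an $\varepsilon$-normal. Since $\operatorname{int}\mathcal R$ is open, an $\varepsilon$-normal of a pair also serves for all nearby pairs. The next two lemmas remove the error $\varepsilon$.

**Lemma 4.2.** *There is an open ball $W$ centered at $0$ with the following property. Let $x,y\in W$ be distinct, and let $z_1,\dots,z_N\in K$ satisfy $|\det(z_1,\dots,z_N)|\ge1$ and $y\not\prec_{z_i}x$ for all $i$. Then $x\prec_zy$ for every convex combination $z$ of $z_1,\dots,z_N$ with positive coefficients.*

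*Proof.* By compactness, there is $\delta\in\,]0,1[$ such that $\max_i|\langle z_i,a\rangle|\ge2N\delta$ for all such $z_1,\dots,z_N$ and all $a\in\mathbb S$. Take $B=B(0;r)$, with $r<\delta$, in which all pairs of distinct points have $\delta$-normals. As $\operatorname{bdry}B$ is compact, there is an open ball $W\subset\operatorname{int}B$ centered at $0$ such that, for each $w\in\operatorname{bdry}B$, one vector is a $\delta$-normal of all the pairs $(x,w)$, $x\in W$.

Let $x,y,z_i,z$ be as stated, and set $\bar z=N^{-1}\sum_iz_i$. We make three observations about a point $w\in B$.

(a) *If $w\in\operatorname{bdry}B$ and $y\not\prec_{z_i}w$ for all $i$, then $w\prec_{\bar z}x$.* Indeed, a common $\delta$-normal $a$ of $(x,w)$ and $(y,w)$ satisfies $\langle z_i,a\rangle<\delta$ for all $i$. One of these numbers is then at most $-2N\delta$, so $\langle\bar z,a\rangle<-\delta$.

(b) *If $w\ne y$ and $y\not\prec_{z_i}w$ for all $i$, then $w\prec_{z_i}y$ for some $i$.* Indeed, a $\delta$-normal $a$ of $(w,y)$ satisfies $\langle z_i,a\rangle>-\delta$ for all $i$, and hence $\langle z_i,a\rangle\ge\delta$ for some $i$.

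(c) *For each $i$ there is $b\in\mathbb S$ such that $\langle z_j-w,b\rangle<0$ for all $j\ne i$, while $\langle z-w,b\rangle>0$ and $\langle\bar z-w,b\rangle>0$.* Indeed, the vectors $z_j-w$ form a basis. Prescribe the value $1$ at $z_i-w$ and small negative values at the others, and normalize.

Set $R=\{w\mid x\prec_zw\}$ and

$$C=\{w\in B\cap\overline R\mid w\not\prec_{\bar z}x\ \text{ and }\ y\not\prec_{z_i}w\text{ for all }i\}.$$

This set is compact. It contains $x$ by (4.2), and it lies in $\operatorname{int}B$ by (a).

Let $w\in C\smallsetminus\{y\}$. Choose $i$ by (b) and $b$ by (c), and put $w'=w\oplus tb$. For small $t$ we have $w'\in B$ and

$$w'\prec_{z_i}y,\qquad w'\prec_{z_j}w\ \ (j\ne i),\qquad w\prec_{\bar z}w',\qquad w\prec_zw'.$$

The last relation is open and $w\in\overline R$, so $w'\in R$. By transitivity, the other relations then give $w'\in C$.

If $y\notin C$, the open sets $\{w\mid w\prec_zw'\}$, $w'\in C$, therefore cover $C$. As in [20], a finite subcover yields a nonempty finite set with no maximal element, which is impossible. Hence $y\in\overline R$.

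Finally, apply (b) to $w=x$ to get $i$ with $x\prec_{z_i}y$. Take $b$ from (c) for $w=y$, and put $y'=y\oplus(-tb)$. For small $t$ we have $y'\in W$, $x\prec_{z_i}y'$, $y\prec_{z_j}y'$ for $j\ne i$, and $y'\prec_zy$. Thus $(x,y')$ also satisfies the hypotheses, and so $y'\in\overline R$. Together with $y'\prec_zy$, this gives $y\in R$. ∎

**Lemma 4.3.** *Let $Z=\{z\mid2<\|z\|<3\}$. There is an open ball $W\subset B(0;1)$ centered at $0$ such that, for all distinct $x,y\in W$, there is an affine function $\ell_{xy}=-\ell_{yx}$, with unit gradient $a_{xy}$ and $|\ell_{xy}(0)|\le1/6$, satisfying*

$$(\forall z\in Z)\quad x\prec_zy\ \Leftrightarrow\ \ell_{xy}(z)>0. \tag{4.4}$$

*Moreover, the following hold:*

(i) *$\ell_{xy}$ depends continuously on $(x,y)$.*

(ii) *$\ell_{x_ny_n}\to\langle\cdot-x,a\rangle$ for every shrinking pair at $x\in W$ with direction $a$.*

(iii) *If $x,y,w\in W$ are distinct and $|\langle a_{xy},a_{xw}\rangle|\le0.9$, then $\ell_{yw}\in\operatorname{span}\{\ell_{xy},\ell_{xw}\}$.*

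*Proof.* Set $\varepsilon=1/(2N)$ and $\beta=(N-2)^{-1/2}\ge2\varepsilon$. Shrink the ball $W$ of Lemma 4.2 so that $(x,y)$ always has an $\varepsilon$-normal $a$. The sets $P=\{z\mid x\prec_zy\}$ and $P'=\{z\mid y\prec_zx\}$ are open and disjoint. By connectedness, for each $\zeta\in a^\perp$ with $\|\zeta\|\le4$, we can choose $g(\zeta)\in\,]-\varepsilon,\varepsilon[$ with $\zeta+g(\zeta)a\notin P\cup P'$.

Let $[\zeta_1,\zeta_2]$ be a chord of the sphere of radius $4$ in $a^\perp$ whose distance from $0$ lies in $]1,3[$. Put $z_i=\zeta_i+g(\zeta_i)a$ for $i=1,2$, and take $z\in\,]z_1,z_2[$. Choose an orthonormal basis $b_3,\dots,b_N$ of $\{\zeta_1,\zeta_2\}^\perp$ such that $a=\beta\sum_jb_j$. The points $z_j=z+b_j$, $j\ge3$, lie in $K\cap P$, and

$$|\det(z_1,\dots,z_N)|=|\det(\zeta_1,\zeta_2,b_3,\dots,b_N)|\ge1.$$

For $0<t<\beta$, Lemma 4.2 gives

$$z+ta=(1-t/\beta)z+t\beta\sum_{j\ge3}z_j\in P.$$

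For $t\ge\beta$, (4.3) gives $z+ta\in P$ as long as this point lies in $K$. Symmetrically, $z-ta\in P'$. Hence $z$ is the only point of $K\cap(z+\mathbb Ra)$ that can lie outside $P\cup P'$. It follows that $g$ is affine on the chord.

Near any point of the annulus $\{\zeta\in a^\perp\mid1<\|\zeta\|<3\}$, the function $g$ is thus affine along all lines with directions in some open cone. In a basis taken from this cone, $g$ is affine in each variable, and so is a polynomial. Its Hessian form vanishes on the cone, and hence identically. Since $N\ge3$, the annulus is connected. On it, therefore, $g$ agrees with one affine function $\tilde g$, and $|\tilde g|<\varepsilon$ on its convex hull.

Let $\ell_{xy}$ be the function $\zeta+ta\mapsto t-\tilde g(\zeta)$, scaled to have unit gradient. It is positive on $P\cap Z$, negative on $P'\cap Z$, and zero on the rest of $Z$. This was just shown for $\|\zeta\|>1$, and it follows from (4.3) for $\|\zeta\|\le1$. These properties determine $\ell_{xy}$, so $\ell_{yx}=-\ell_{xy}$.

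(i) and (ii): By the openness of $\operatorname{int}\mathcal R$ and by Lemma 4.1, respectively, any cluster point has a nonnegative product on $Z$ with the claimed limit. Hence the two coincide.

(iii) The common zeros of $\ell_{xy}$ and $\ell_{xw}$ form an affine subspace of dimension $N-2\ge1$. Its distance from $0$ is at most $(1/3)/\sqrt{1-0.81}<1$, so it meets $Z$. Each of its points in $Z$ is a limit of points $z$ with $y\prec_zx\prec_zw$, and also of points $z$ with $w\prec_zx\prec_zy$. Therefore $\ell_{yw}$ vanishes on this subspace. ∎

**4.3. Construction of a potential.** We now show that suitable multiples of the $\ell_{xy}$ are the increments of a single map.

**Lemma 4.4.** *On some open ball $W_0\subset W$ centered at $0$, there is a continuous map $\Phi$, with values in the space of affine functions, such that $\Phi(y)-\Phi(x)$ is a positive multiple of $\ell_{xy}$ whenever $x\ne y$.*

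*Proof.* Items (i)–(iii) refer to Lemma 4.3.

*Step* 1: *Reference points.* For $i=1,2,3$, put $p_i(t)=0\oplus te_i$. By (ii), there is $t_0>0$ such that $\|a_{0p_i(t)}-e_i\|<0.1$ for $0<t\le t_0$. For $j\in\{2,3\}$, (iii) gives

$$\ell_{p_1(s)p_j(t)}=\beta\,\ell_{0p_j(t)}-\alpha\,\ell_{0p_1(s)},$$

with $(\alpha,\beta)$ continuous in $(s,t)$. By (i) and (ii), $(\alpha,\beta)\to(0,1)$ as $s\to0$ with $t=t_0$, and $(\alpha,\beta)\to(1,0)$ as $t\to0$ with $s$ fixed. Hence, for a small $s$, there are $t_2$ and $t_3$ at which $\alpha=\beta$.

Call the resulting points $p_1,p_2,p_3$, and set $m_i=\ell_{0p_i}$. Then

$$m_j-m_i\in\mathbb R\,\ell_{p_ip_j}\qquad(i<j). \tag{4.5}$$

For $i=1$ this holds by construction. The vectors $a_{p_1p_2}$ and $a_{p_1p_3}$ lie within $9^\circ$ of the lines spanned by $e_2-e_1$ and $e_3-e_1$, so (iii) applies at $p_1$ as well as at $0$. It places $\ell_{p_2p_3}$ in $\operatorname{span}\{m_2-m_1,m_3-m_1\}\cap\operatorname{span}\{m_2,m_3\}=\mathbb R(m_3-m_2)$.

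*Step* 2: *Definition of $\Phi$.* Let $W'$ be the connected component of $0$ in the open set

$$\{x\in W\smallsetminus\{p_1,p_2,p_3\}\mid\|a_{xp_i}-e_i\|<0.1\text{ for }i=1,2,3\}.$$

For $x\in W'$, the three lines $m_i+\mathbb R\ell_{xp_i}$ meet pairwise, by (4.5) and (iii). Their directions are linearly independent, so they pass through one point $\Phi(x)$. The map $\Phi$ is continuous and $\Phi(0)=0$. We claim that, for distinct $x,y\in W'$,

$$\Phi(y)-\Phi(x)\in\mathbb R\,\ell_{xy}. \tag{4.6}$$

If $|\langle a_{xy},a_{xp_i}\rangle|\le0.9$, then (iii) gives $\Phi(y)-\Phi(x)\in\operatorname{span}\{\ell_{xy},\ell_{xp_i}\}$. It suffices to find two such indices for which these planes differ. If all three indices qualify, this follows from the independence of the $\ell_{xp_i}$. If $k$ does not qualify, then one of $\pm a_{xy}$ lies within $0.55$ of $e_k$. The other two indices $i,j$ then qualify, and $a_{xy},a_{xp_i},a_{xp_j}$ are independent. This proves (4.6).

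*Step* 3: *Injectivity.* If $\Phi$ were constant, we would have $\ell_{xp_i}=m_i$ on $W'$. Then $W'$ would be closed in the connected set $W\smallsetminus\{p_1,p_2,p_3\}$, and hence equal to it. This contradicts (ii) at $p_1$.

Suppose now that a fiber $F$ of $\Phi$ has more than one point. Since $F\ne W'$, it contains a point $w$ of its boundary in $W'$. Take $u\in F\smallsetminus\{w\}$. For $u'\in F$ and $w'\in W'\smallsetminus F$, (4.6) gives $\ell_{u'w'}=\pm\ell_{uw'}$. Letting $w'\to w$, we obtain $\ell_{u'w}=\pm\ell_{uw}$ for all $u'\in F\smallsetminus\{w\}$.

Choose a unit vector $b\perp a_{uw}$ and put $w_t=w\oplus tb$. Then $a_{ww_t}$ equals $\pm a_{uw}$ if $w_t\in F$, and $\pm a_{uw_t}$ otherwise. By (i), its only possible cluster points as $t\to0$ are $\pm a_{uw}$. But (ii) gives $a_{ww_t}\to b$, a contradiction.

Thus the multiplier in (4.6) never vanishes. It is continuous on the connected set of pairs of distinct points of a ball $W_0\subset W'$, so it has constant sign. Replace $\Phi$ by $-\Phi$ if necessary. ∎

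**Definition 4.5.** A *potential* of $T$ on an open set $O\subset U$ is a locally strictly convex function $f\in C^1(O)$ such that, for every shrinking pair at a point of $O$ with direction $a$,

$$\frac{\nabla f(y_n)-\nabla f(x_n)}{\|\nabla f(y_n)-\nabla f(x_n)\|}\to a. \tag{4.7}$$

The gradient of a potential is locally injective, and so is a local homeomorphism.

**Proposition 4.6.** *An acyclic rule has a potential near every point of $U$. If $f_1$ and $f_2$ are potentials on a connected open set, then $f_2-\alpha f_1$ is affine for some $\alpha>0$.*

*Proof.* Write $\Phi(x)=\langle\cdot,\phi(x)\rangle-\psi(x)$. Then $\phi(y)-\phi(x)$ is a positive multiple of $a_{xy}$, so $\phi$ is a homeomorphism from $W_0$ onto an open set. By Lemmas 2.4(i) and 4.3(ii), as $y\to x$,

$$\frac{\langle x,\phi(y)-\phi(x)\rangle-(\psi(y)-\psi(x))}{\|\phi(y)-\phi(x)\|}=\ell_{xy}(x)\to0.$$

Hence $g=\psi\circ\phi^{-1}$ is differentiable and $\nabla g=\phi^{-1}$.

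We next obtain convexity from (R2); compare [2]. For a shrinking pair with direction $a$, (R2) and (3.7) provide unit vectors $a_n\to a$ with $\langle y_n-x_n,a_n\rangle>0$. Also $a_{x_ny_n}\to a$. After shrinking $W_0$, therefore, $y-x$ is never a nonpositive multiple of $\phi(y)-\phi(x)$ for distinct $x,y\in W_0$.

Take $r>0$ with $B(\phi(0);3r)\subset\phi(W_0)$, and an open ball $W_1\ni0$ with $\phi(W_1)\subset B(\phi(0);r)$. Fix $x\in W_1$, and let $\phi(y)$ minimize $g-\langle x,\cdot\rangle$ over $B(\phi(x);2r)$. The optimality condition says that $y-x$ is a nonpositive multiple of $\phi(y)-\phi(x)$. Thus $\phi(x)$ is the only minimizer. With $f(x)=\langle x,\phi(x)\rangle-\psi(x)$, this gives

$$f(x)>f(y)+\langle x-y,\phi(y)\rangle\qquad(x,y\in W_1,\ x\ne y).$$

So $f$ is strictly convex on $W_1$ and has the continuous subgradient selection $\phi$. Hence $\nabla f=\phi$, and (4.7) follows from Lemma 4.3(ii).

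For uniqueness, consider $\chi=\nabla f_2\circ(\nabla f_1)^{-1}$ on a small ball. Divide a segment $[\xi,\xi']$ in this ball into $n$ equal parts. By Lemma 2.4(i) and (4.7), the normalized increments of $\chi$ over these parts tend uniformly to $(\xi'-\xi)/\|\xi'-\xi\|$ as $n\to\infty$. Summing, we find that $\chi(\xi')-\chi(\xi)$ is a positive multiple of $\xi'-\xi$. The multipliers agree on the three sides of every nondegenerate triangle, so they equal one constant $\alpha$. Thus $f_2-\alpha f_1$ is locally affine, and connectedness completes the proof. ∎

## 5. Bregman monotonicity of convergent rules.

**5.1. Curves followed by orbits.** In sections 5.1 and 5.2, $T$ is convergent. In particular it is acyclic, and we keep the setting of section 4.

Let $z\in U$. A continuous, locally injective curve $x\colon I\to U$, defined on an interval, is *$z$-admissible* if there is $\varepsilon>0$ with $B(z;\varepsilon)\subset U$ and the following property: whenever $s_n<t_n$ both tend to $t\in I$ and $(x(s_n),x(t_n))$ has direction $a$, we have $\langle z-x(t),a\rangle>\varepsilon$.

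**Lemma 5.1.** *Let $x$ be $z$-admissible. For $s<t$ in $I$, the point $x(t)$ is reached from $x(s)$ by finitely many steps whose constraints are positive on $B(z;\varepsilon)$. If $I=[0,t^*[$, then $x(t)$ has a limit in $U$ as $t\uparrow t^*$.*

*Proof.* On a compact subinterval, any two sufficiently close parameters $s<t$ are joined by a single such step. Otherwise, Lemma 2.4 would give a shrinking pair of counterexamples driven by some $h_a$. By (4.1), $h_a$ is positive on $B(z;\varepsilon)$. So are the constraints converging to it, eventually, which is a contradiction. The first claim follows by subdivision.

Consequently, for every sequence $t_n\uparrow t^*$, the points $x(t_n)$ form a subsequence of an orbit whose constraints are positive on $B(z;\varepsilon)$. Every such sequence converges in $U$, which proves the second claim. ∎

**5.2. A global potential.** At this stage $U$ is not known to be convex, or even simply connected.

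**Proposition 5.2.** *There is a potential $f$ on all of $U$, and $D(z,x)>0$ for all distinct $x,z\in U$, where $D$ is given by* (1.1).

*Proof.* By Proposition 4.6, the germs of potentials form a covering space of $U$. Let $\pi\colon\tilde U\to U$ be one of its connected components. The base point $x$, the value $f$, and the gradient $\xi$ of a germ are continuous functions on $\tilde U$, and $\xi$ provides local coordinates.

Fix $z\in U$. In these coordinates, $G=\langle x-z,\xi\rangle-f$ is locally strictly convex and $C^1$, with gradient $x-z$. Consider its gradient flow

$$\dot\xi=z-x. \tag{5.1}$$

Solutions exist locally by Peano's theorem. By monotonicity of the gradient, they are unique in forward time and depend continuously on the initial point.

Every maximal forward solution comes arbitrarily close to $z$ in projection. Suppose instead that $\|x(t)-z\|\ge r>0$ on its interval $[0,t^*[$. By (4.7), the directions along the projected curve are $(z-x(t))/\|z-x(t)\|$, so this curve is $z$-admissible. By Lemma 5.1 it converges to a point of $U\smallsetminus\{z\}$. Its lift then converges in $\tilde U$. If $t^*<+\infty$, the solution can be continued. If $t^*=+\infty$, then $\xi$ converges while $\dot\xi$ has a nonzero limit. Both cases are impossible.

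Let $f_0$ be a potential near $z$. The preimage under $\nabla f_0$ of a small ball centered at $\nabla f_0(z)$ is forward invariant under (5.1), and all solutions in it tend to $z$. Replacing $f_0$ by another potential only rescales time. Hence every solution converges to a point of $\pi^{-1}(z)$. The basins of these points are open, nonempty, and disjoint, and they cover the connected space $\tilde U$. Therefore $\pi$ has one sheet, and $f$ is a potential on $U$.

Finally, $\dot G=-\|x-z\|^2$ along (5.1). Thus $G(x)>G(z)$ for $x\ne z$, that is, $D(z,x)>0$. ∎

Extend $f$ to $\mathbb R^N$ as the supremum of its tangent affine functions at points of $U$. By Proposition 5.2, this is a proper lower semicontinuous convex extension, and $\nabla f$ is injective on $U$. The set $V=\nabla f(U)$ is open, and $f^*$ is $C^1$ on $V$ with gradient $(\nabla f|_U)^{-1}$. For $z\in U$, put

$$G_z=f^*-\langle z,\cdot\rangle+f(z),\qquad\text{so that}\quad G_z(\nabla f(x))=D(z,x)\ \text{ for }x\in U. \tag{5.2}$$

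This lower semicontinuous convex function is nonnegative and vanishes only at $\nabla f(z)$. Its lower level sets are therefore compact.

**Lemma 5.3.** *Let $z\in U$, $\xi_0\in V$, and $\xi_1\in\mathbb R^N$ satisfy $0<G_z(\xi_1)<G_z(\xi_0)$. Then $\xi_1\in V$, and $\nabla f^*(\xi_1)$ is reached from $\nabla f^*(\xi_0)$ by steps whose constraints are positive at $z$.*

*Proof.* Put $o=\nabla f(z)$ and $c_i=G_z(\xi_i)$. For $c\in[c_1,c_0]$, let $\gamma_c$ be the gauge of $C_c=\{G_z\le c\}-o$. These convex sets lie between two fixed balls centered at $0$, and $C_c\subset C_{c'}\subset(c'/c)C_c$ for $c\le c'$. Hence $(u,c)\mapsto1/\gamma_c(u)$ is Lipschitz on $\mathbb S\times[c_1,c_0]$.

Let $u\colon[0,1]\to\mathbb S$ be a Lipschitz path from the direction of $\xi_0-o$ to that of $\xi_1-o$. Set

$$c(t)=(1-t)c_0+tc_1,\qquad\xi(t)=o+\frac{u(t)}{\gamma_{c(t)}(u(t))}.$$

The path $\xi$ is Lipschitz, say with constant $\kappa$. It joins $\xi_0$ to $\xi_1$, because $G_z$ is strictly increasing along rays from $o$ as long as it is finite.

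While $\xi(t)\in V$, we have $G_z(\xi(t))=c(t)$. With $x(t)=\nabla f^*(\xi(t))$, convexity then gives, for $s<t$,

$$\langle z-x(s),\xi(t)-\xi(s)\rangle\ge c(s)-c(t)\ge\frac{c_0-c_1}{\kappa}\|\xi(t)-\xi(s)\|.$$

By (4.7), the curve $x$ is $z$-admissible. If there were a first time $t^*\le1$ with $\xi(t^*)\notin V$, Lemma 5.1 would give a limit of $x(t)$ in $U$ as $t\uparrow t^*$, whence $\xi(t^*)\in V$. So the whole path lies in $V$, and Lemma 5.1 supplies the steps. ∎

**5.3. Characterization of convergence.**

**Theorem 5.4.** *Let $\mathcal G$ be a constraint family on a connected open set $M\subset\mathbb R^N$, $N\ge3$, and let $T$ be a rule. Then the following are equivalent:*

(i) *$T$ is convergent.*

(ii) *There exist a linearization $\Psi$ of $\mathcal G$ and a Legendre function $f$ such that $\Psi(M)=\operatorname{int}\operatorname{dom}f$, the set $\operatorname{dom}f^*$ is open, and, for all $x,z\in M$ and $h\in\mathcal G_+$,*

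$$h(z)\ge0\quad\Rightarrow\quad D\big(\Psi(z),\Psi(T(x,h))\big)\le D\big(\Psi(z),\Psi(x)\big). \tag{5.3}$$

*If* (i) *holds, then $\Psi$ may be any linearization, and $f$ may be taken to be a potential of $T$ on $\Psi(M)$.*

*Proof.* (i) ⇒ (ii): A linearization exists by Theorem 3.3. Fix any one, and let $f$ be as in section 5.2.

We first show that $V=\operatorname{dom}f^*$. If not, there is a segment $[\xi_0,\xi_1]\subset\operatorname{dom}f^*$ with $[\xi_0,\xi_1[\,\subset V$ and $\xi_1\notin V$. Put $\xi_t=(1-t)\xi_0+t\xi_1$ and $k(t)=f^*(\xi_t)$. The function $k$ is continuous on $[0,1]$, and $k'$ is strictly increasing on $[0,1[$. Hence $k(1)-k(0)<k'(t)$ for some $t<1$. For $z=\nabla f^*(\xi_t)$, this says that $G_z(\xi_1)<G_z(\xi_0)$. Also $G_z(\xi_1)>0$. Lemma 5.3 gives $\xi_1\in V$, a contradiction.

Thus $f^*$ has an open domain, on which it is differentiable and strictly convex. So $f^*$ and $f$ are Legendre, and $U=\nabla f^*(V)=\operatorname{int}\operatorname{dom}f$.

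Now let $y=T(x,h)\ne x$ and $h(z)>0$. Then $z\ne x$, so $D(z,x)>0$. If $D(z,y)>D(z,x)$, Lemma 5.3 leads from $y$ back to $x$ and produces a cycle. Hence $D(z,y)\le D(z,x)$. By continuity in $z$, this extends to $h(z)\ge0$.

(ii) ⇒ (i): Identify $M$ with $\Psi(M)$, and suppose that all the $h_n$ are nonnegative on $B(z;\varepsilon)\subset\Psi(M)$. On this ball, $D(\cdot,x_n)-D(\cdot,x_{n+1})$ is a nonnegative affine function with gradient $\nabla f(x_{n+1})-\nabla f(x_n)$. Therefore

$$\varepsilon\|\nabla f(x_{n+1})-\nabla f(x_n)\|\le D(z,x_n)-D(z,x_{n+1}).$$

Summing, we see that $\nabla f(x_n)$ converges to some $\xi$. By (5.2) and lower semicontinuity, $\xi$ lies in the open set $\operatorname{dom}f^*$. Hence $x_n\to\nabla f^*(\xi)\in\operatorname{int}\operatorname{dom}f$. ∎

**Corollary 5.5.** *For $N\ge3$, a constraint family admits a convergent rule if and only if it has a linearization with convex range.*

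*Proof.* Necessity follows from Theorem 5.4. Conversely, let $U=\Psi(M)$ be convex. Exhaust $U$ by nonempty compact convex sets $K_j\subset\operatorname{int}K_{j+1}$. Choose $c_j>0$ such that $c_j\operatorname{dist}(\cdot,K_j)^2\ge j$ outside $K_{j+1}$, and set

$$f=\|\cdot\|^2+\sum_jc_j\operatorname{dist}(\cdot,K_j)^2.$$

The sum is locally finite on $U$ and infinite elsewhere. Thus $f$ is Legendre, $\operatorname{dom}f=U$, and $\operatorname{dom}f^*=\mathbb R^N$. When $h(x)<0$, let $T(x,h)$ be the Bregman projection of $x$ onto $\{\ell_h\ge0\}$. It lies in $U$ and satisfies (5.3) [4, Cor. 3.35 and Prop. 3.3(i)]. It also lies on $\{h=0\}$ and, by strict convexity, depends continuously on the data. So $T$ is a rule, and Theorem 5.4 applies. ∎

## 6. Applications and examples.

An arbitrarily small perturbation of the affine constraints can defeat every rule.

**Example 6.1.** *Let $M$ be the open unit ball of $\mathbb R^N$, $N\ge3$, and let $\mathcal G$ consist of the functions*

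$$x\mapsto\langle a,x\rangle+\varepsilon a_1^3x_2^2+\beta,\qquad a\in\mathbb S,\ \beta\in\mathbb R.$$

*For every sufficiently small $\varepsilon>0$, every rule has a cycle of length two or three.*

*Proof.* Properties (G1) and (G2) are immediate. For small $\varepsilon$, the map taking $a$ to the normal at $x$ is $C^1$-close to the identity of $\mathbb S$, which gives (G3). At $x=0$ the normal is $a$. The functions taking equal values at $0$ and $e_2/2$ are those with $a_2=-\varepsilon a_1^3/2$. These unit vectors span $\mathbb R^N$, so (3.1) fails. Apply Theorem 3.3. ∎

**Example 6.2** (range measurements). Consider upper and lower bounds on the distances from an unknown point to sensors.

If the sensors fill $\mathbb S$ and $M$ is the open unit ball, we obtain the constraint family $\{\pm\|\cdot-c\|^2+\beta\mid c\in\mathbb S,\ \beta\in\mathbb R\}$. The functions $1-\|\cdot-c\|^2$ and $\|\cdot+c\|^2-1$ vanish at $0$ with the same normal, but their signs differ elsewhere. By Lemma 2.4(iii), every rule has a cycle of length two.

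Suppose instead that $M=\{x_N>0\}$ and that the sensors fill the boundary hyperplane, including its points at infinity. The family now consists of the nonconstant affine functions of $\Psi(x)=(x_1,\dots,x_{N-1},\|x\|^2)$. This map has convex range, so a convergent rule exists by Corollary 5.5.

Theorem 5.4 also decides convergence for rules that are not Bregman projections. Condition (6.1) below appears in [11, 19] as a sufficient condition in the analysis of entropy-like proximal methods.

**Example 6.3** ($\varphi$-divergences). *Let $M=\,]0,+\infty[^N$, $N\ge3$, and let $\mathcal G$ be the nonconstant affine functions. Let $\varphi\in C^2(]0,+\infty[)$ satisfy $\varphi''>0$, $\varphi(1)=\varphi'(1)=0$, $\varphi''(1)=1$, and $\varphi'(0^+)=-\infty$. Let $T(x,h)$ minimize $y\mapsto\sum_ix_i\varphi(y_i/x_i)$ over $\{h\ge0\}$. Then $T$ is convergent if and only if*

$$(\forall r>0)\quad1-1/r\le\varphi'(r)\le\ln r. \tag{6.1}$$

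*Proof.* The minimizer is unique, lies in $M$, and depends continuously on the data, so $T$ is a rule. For $y\ne x$, set $r_i=y_i/x_i$ and $a_i=\varphi'(r_i)$. Then $y=T(x,h)$ exactly when $h$ is a positive multiple of $\langle\cdot-y,a\rangle$.

Since $\varphi'(r)/\ln r\to1$ as $r\to1$, the entropy $f(x)=\sum_i(x_i\ln x_i-x_i)$ satisfies (4.7). By Proposition 4.6 and Theorem 5.4 with $\Psi=\operatorname{Id}$, convergence is equivalent to the implication

$$\langle z-y,a\rangle\ge0\quad\Rightarrow\quad\sum_iz_i\ln r_i\ge\sum_iy_i(1-1/r_i) \tag{6.2}$$

for all $x,y,z\in M$. This follows at once from (6.1).

Conversely, fix $r,s>0$. Take $y=(1,\dots,1)$, $x=(1/r,1/\rho,1,\dots,1)$, and $z=(s,z_2,1,\dots,1)$, where $(z_2-1)\varphi'(\rho)=-(s-1)\varphi'(r)$. Let $\rho\to1$ from a side on which $z_2\ge1$. Then (6.2) yields

$$s\big(\ln r-\varphi'(r)\big)+\big(\varphi'(r)-1+1/r\big)\ge0.$$

Letting $s\to0$ and $s\to+\infty$ gives (6.1). ∎

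For the power divergences $\varphi'(r)=(r^\gamma-1)/\gamma$ with $\gamma<0$, the rule is therefore convergent exactly when $\gamma\ge-1$.

The last example shows that the restriction on the dimension is sharp.

**Example 6.4** (the plane). *On $M=\mathbb R^2$ there is a constraint family with a convergent rule and no linearization.*

*Proof.* Use the Riemannian metric $dr^2+\rho(r)^2d\theta^2$, where $\rho$ is smooth and convex, $\rho(r)=r$ near $0$, and $\rho'(r)=3/2$ for large $r$. It is complete and has nonpositive curvature. For a unit speed geodesic $\gamma$ with $\gamma(0)=0$, let $h_\gamma(x)$ be the parameter of the point of $\gamma$ nearest to $x$. This is a smooth function without critical points, and its level sets are the geodesics perpendicular to $\gamma$.

Let $\mathcal G$ consist of all the functions $h_\gamma+\beta$. Every closed half-plane bounded by a geodesic equals $\{h\ge0\}$ for exactly one $h\in\mathcal G$, and (G1)–(G3) follow.

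Let $T(x,h)$ be the point of $\{h\ge0\}$ nearest to $x$. This is a rule, and it does not increase the distance to any point of that convex set. Under the hypothesis of Definition 1.3, an orbit is therefore bounded, and any two of its cluster points $x,x'$ are equidistant from all $z$ in an open set. Differentiating the squared distances in $z$ gives $\exp_z^{-1}x=\exp_z^{-1}x'$. Thus $T$ is convergent.

Suppose that $\Psi$ were a linearization. For large $r$ the surface is a flat cone of angle $3\pi$. By Fact 2.1, every isometric chart there is a projective transformation of $\Psi$. Such a chart would be unchanged by continuation around the origin. In fact it returns rotated by the angle $\pi$, a contradiction. ∎

*Remark* 6.5. Theorems 3.3 and 5.4 concern finite-dimensional rules without memory that must handle every system drawn from $\mathcal G$. They do not preclude convergence on a particular system. Closure of $\mathcal G$ under negation is essential, since orthogonal projections onto arbitrary closed convex sets with a common point never cycle.

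## REFERENCES

[1] E. Amid and M. K. Warmuth, *Reparameterizing mirror descent as gradient descent*, in Adv. Neural Inf. Process. Syst. 33, 2020.

[2] J. M. Ball, *Strict convexity, strong ellipticity, and regularity in the calculus of variations*, Math. Proc. Cambridge Philos. Soc., 87 (1980), pp. 501–513.

[3] H. H. Bauschke and J. M. Borwein, *Legendre functions and the method of random Bregman projections*, J. Convex Anal., 4 (1997), pp. 27–67.

[4] H. H. Bauschke, J. M. Borwein, and P. L. Combettes, *Bregman monotone optimization algorithms*, SIAM J. Control Optim., 42 (2003), pp. 596–636.

[5] L. M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. Math. Phys., 7 (1967), pp. 200–217.

[6] I. Csiszár, *Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems*, Ann. Statist., 19 (1991), pp. 2032–2066.

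[7] I. Gilboa and D. Schmeidler, *Inductive inference: An axiomatic approach*, Econometrica, 71 (2003), pp. 1–26.

[8] R. Gower, D. A. Lorenz, and M. Winkler, *A Bregman–Kaczmarz method for nonlinear systems of equations*, Comput. Optim. Appl., 87 (2024), pp. 1059–1098.

[9] M. A. Hanson, *On sufficiency of the Kuhn–Tucker conditions*, J. Math. Anal. Appl., 80 (1981), pp. 545–550.

[10] R. Hartley and A. Zisserman, *Multiple View Geometry in Computer Vision*, 2nd ed., Cambridge University Press, Cambridge, 2004.

[11] A. N. Iusem, B. F. Svaiter, and M. Teboulle, *Entropy-like proximal methods in convex programming*, Math. Oper. Res., 19 (1994), pp. 790–814.

[12] W. M. Kantor, *Dimension and embedding theorems for geometric lattices*, J. Combin. Theory Ser. A, 17 (1974), pp. 173–195.

[13] Z. Li, T. Wang, J. D. Lee, and S. Arora, *Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent*, in Adv. Neural Inf. Process. Syst. 35, 2022.

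[14] E. H. Lieb and J. Yngvason, *The physics and mathematics of the second law of thermodynamics*, Phys. Rep., 310 (1999), pp. 1–96.

[15] E. Pauwels, *On the nature of Bregman functions*, arXiv:2302.02689, 2023.

[16] D. Reem, S. Reich, and A. De Pierro, *Re-examination of Bregman functions and new properties of their divergences*, Optimization, 68 (2019), pp. 279–348.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[18] B. Shiffman, *Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball*, Enseign. Math., 41 (1995), pp. 201–215.

[19] M. Teboulle, *Convergence of proximal-like algorithms*, SIAM J. Optim., 7 (1997), pp. 1069–1083.

[20] M. Walker, *On the existence of maximal elements*, J. Econom. Theory, 16 (1977), pp. 470–474.
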